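# A Short Proof of the Characterization of Weakest Strict Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuously differentiable problems in $\mathbb{R}^n$ with finitely many constraints, Andreani, Martínez, Ramos and Silva identified the weakest constraint qualification under which each of the sequential optimality conditions AGP, LAGP, CAKKT and SAKKT implies the Karush-Kuhn-Tucker conditions. We prove the four characterizations together, under the same hypotheses, with one elementary lemma on convex sets. We also show, by a single penalization of an explicit function, that each of these qualifications implies Abadie's. The only optimization results used without proof are Farkas' lemma and the first-order condition for a minimum over a convex set. Short examples settle the relations among the four qualifications.

**Key words:** Sequential optimality conditions, Strict constraint qualifications, Approximate Gradient Projection, KKT conditions, Abadie's constraint qualification.

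## 1 Introduction

This note concerns the problem

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with $f:\mathbb{R}^n\to\mathbb{R}$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$ of class $C^1$.

A sequential optimality condition asks that a stationarity test be passed, with vanishing tolerance, along a sequence converging to a feasible point $x^*$. A *strict constraint qualification* for such a condition is a property of the constraints at $x^*$ under which the condition implies the Karush-Kuhn-Tucker (KKT) conditions for every objective function.

Andreani, Martínez, Ramos and Silva found the weakest such property for the Approximate KKT condition (AKKT) in [4]. The main result of their subsequent paper [5, Theorems 4.2, 4.3, 4.5 and 4.6] does the same for four further conditions: Approximate Gradient Projection (AGP) [12], Linear AGP (LAGP) [3], Complementary AKKT (CAKKT) [6] and Strong AKKT (SAKKT) [10]. They also showed that the resulting properties imply Abadie's constraint qualification [1]. All our references to the contents of [5] are to the preprint of November 12, 2015.

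The simplest earlier proofs of these results that we know are those of [5]. We simplify them in two ways.

- **The characterizations.** In [5], each condition is treated by its own argument in two directions. These arguments use the characterization of normals by projections, the nonexpansiveness of projections, and the theorem of [10] that SAKKT is equivalent to AGP(0). Here one lemma, a cycle of three immediate implications, handles both projection conditions, and the other two conditions are read off from their definitions. The lemma uses only that each iterate belongs to its own linearized feasible set. The independence of AGP from its parameter, which [5] quotes from [12], is obtained along the way.
- **Abadie's condition.** The proofs in [5] represent regular normals by smooth functions [16, Theorem 6.11], establish two penalty lemmas, diagonalize to reach limiting normals, and apply tangent-normal polarity [16, Theorems 6.26 and 6.28]. We replace this chain by one explicit minimization.

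Several ingredients are borrowed. Describing a sequential condition by the membership of $-\nabla f(x^*)$ in an outer limit is implicit in [4, 5]. For conditions of AKKT type it is explicit in Börgens, Kanzow, Mehlitz and Wachsmuth [9, Lemma 4.3] and in Mehlitz [14, Lemma 3.6]. The linear test functions and the first implication of Lemma 3.1 are as in [5]. The inequality that closes that lemma is the usual descent estimate for gradient projection [7]. A different treatment of AGP, through multipliers, appears in [2]. In Section 6 we combine the classical quadratic penalty argument [13] with the function that underlies the definition of $\varepsilon$-normals [15]. Our examples are simplified variants of those in [5].

Section 2 illustrates the method on AKKT. Section 3 contains the lemma, and Section 4 proves the main theorem. Section 5 compares the four qualifications with one another and corrects one implication stated in the preprint. Section 6 compares them with classical qualifications, and Section 7 concludes.

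**Notation**

We fix a point $x^*$ of the feasible set $\Omega$ and put $J=\{j: g_j(x^*)=0\}$. Norms are Euclidean, and $a^+=\max\{a,0\}$ componentwise. Multipliers always satisfy $\lambda\in\mathbb{R}^m$, $\mu\in\mathbb{R}^p$ and $\mu\ge0$. We abbreviate

$$G(x,\lambda,\mu)=\sum_i\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x),\qquad c(x,\lambda,\mu)=\sum_i|\lambda_ih_i(x)|+\sum_j|\mu_jg_j(x)|.$$

For a set-valued mapping $F$, the outer limit $\limsup_{z\to z^*}F(z)$ consists of all limits of sequences $\omega^k\in F(z^k)$ with $z^k\to z^*$.

## 2 Example: The AKKT condition

AKKT holds at $x^*$ if there are $x^k\to x^*$ and multipliers $\lambda^k,\mu^k$ such that

$$\nabla f(x^k)+G(x^k,\lambda^k,\mu^k)\to0 \tag{2.1}$$

and $\min\{\mu_j^k,-g_j(x^k)\}\to0$ for all $j$. The last requirement is automatic for $j\in J$. For $j\notin J$ it says that $\mu_j^k\to0$, and such multipliers can be replaced by zero. Define

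$$K(x)=\{G(x,\lambda,\mu):\mu_j=0\text{ for }j\notin J\},\qquad M_{\rm AKKT}=\limsup_{x\to x^*}K(x).$$

Then AKKT means $-\nabla f(x^*)\in M_{\rm AKKT}$, while KKT means $-\nabla f(x^*)\in K(x^*)$. Every vector equals $-\nabla f(x^*)$ for some linear $f$. Hence AKKT implies KKT for all objectives exactly when $M_{\rm AKKT}\subset K(x^*)$. This inclusion is the Cone Continuity Property (CCP) of [4].

For the other conditions it likewise suffices to identify the vectors $-\nabla f(x^*)$ that they accept.

## 3 Definitions and basic results

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$. The normal cone at $y\in C$ is

$$N_C(y)=\{\omega:\langle\omega,z-y\rangle\le0\text{ for all }z\in C\},$$

and $N_C(y)=\emptyset$ for $y\notin C$. We use two textbook facts [7].

**(F1)** If $y$ is a local minimizer of a differentiable function $\varphi$ on $C$, then $-\nabla\varphi(y)\in N_C(y)$.

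**(F2)** (Farkas' lemma.) Let $C$ be given by finitely many relations $\langle a_i,z\rangle=\alpha_i$ and $\langle b_j,z\rangle\le\beta_j$, and let $y\in C$. Then $N_C(y)$ consists of the vectors $\sum_i\lambda_ia_i+\sum_j\mu_jb_j$ with $\mu\ge0$ and $\mu_j=0$ whenever $\langle b_j,y\rangle<\beta_j$.

The linearized cone at $x^*$ is

$$L=\{d:\langle\nabla h_i(x^*),d\rangle=0\text{ for all }i,\ \ \langle\nabla g_j(x^*),d\rangle\le0\text{ for }j\in J\}.$$

By (F2), its polar $L^\circ=N_L(0)$ equals $K(x^*)$. So KKT holds if and only if $-\nabla f(x^*)\in L^\circ$.

**Lemma 3.1.** *Let $C_k\subset\mathbb{R}^n$ be closed and convex, let $x^k\in C_k$, and let $v^k\to v$. The following are equivalent:*

*(i) $s^k:=P_{C_k}(x^k+v^k)-x^k\to0$.*

*(ii) There are $\varepsilon^k\to0$ and $\omega^k\to v$ with $\omega^k\in N_{C_k}(x^k+\varepsilon^k)$.*

*(iii) $\limsup_k\langle v,d^k\rangle\le0$ for every bounded sequence $\{d^k\}$ with $x^k+d^k\in C_k$.*

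*Proof.* By (F1), applied to $\frac12\|z-x^k-v^k\|^2$,

$$v^k-s^k\in N_{C_k}(x^k+s^k). \tag{3.1}$$

(i) ⇒ (ii). Take $\varepsilon^k=s^k$ and $\omega^k=v^k-s^k$.

(ii) ⇒ (iii). We have $0\ge\langle\omega^k,d^k-\varepsilon^k\rangle=\langle v,d^k\rangle+o(1)$.

(iii) ⇒ (i). Testing (3.1) at $z=x^k$ gives $\|s^k\|^2\le\langle v^k,s^k\rangle$. So $\{s^k\}$ is bounded, and (iii) with $d^k=s^k$ gives $s^k\to0$. □

## 4 Weakest strict constraint qualifications for the four sequential conditions

### 4.1 The conditions and their regularity properties

For $\gamma\in[-\infty,0]$, let $\Omega(x,\gamma)$ be the polyhedron of all $z$ such that

$$\begin{aligned}
\langle\nabla h_i(x),z-x\rangle&=0&&\text{for all }i,\\
\min\{g_j(x),0\}+\langle\nabla g_j(x),z-x\rangle&\le0&&\text{whenever }g_j(x)\ge0\text{ or }g_j(x)>\gamma.
\end{aligned}$$

It always contains $x$. Let $\Omega_L$ be the set defined by the affine constraints of (1.1), with $\Omega_L=\mathbb{R}^n$ if there are none. Let $\Omega_{NL}(x)$ be defined like $\Omega(x,-\infty)$, using only the remaining constraints.

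Each of the four conditions asks for a sequence $x^k\to x^*$ with the following property.

- **AGP**, with a fixed parameter $\gamma\in[-\infty,0)$: $P_{\Omega(x^k,\gamma)}(x^k-\nabla f(x^k))-x^k\to0$.
- **LAGP**: $x^k\in\Omega_L$ and $P_{\Omega_{NL}(x^k)\cap\Omega_L}(x^k-\nabla f(x^k))-x^k\to0$.
- **CAKKT**: (2.1) holds for multipliers with $c(x^k,\lambda^k,\mu^k)\to0$.
- **SAKKT**: (2.1) holds for multipliers with $\mu_j^k=0$ whenever $g_j(x^k)<0$.

For $r\ge0$, put

$$K_C(x,r)=\{G(x,\lambda,\mu): c(x,\lambda,\mu)\le r,\ \mu_j=0\text{ for }j\notin J\}.$$

**Definition 4.1** ([5, Definitions 4.1–4.4]). Let

$$\begin{aligned}
M_{\rm AGP}&=\limsup_{(x,\varepsilon)\to(x^*,0)}N_{\Omega(x,-\infty)}(x+\varepsilon),\\
M_{\rm LAGP}&=\limsup_{(x,\varepsilon)\to(x^*,0),\ x\in\Omega_L}N_{\Omega_{NL}(x)\cap\Omega_L}(x+\varepsilon),\\
M_{\rm CAKKT}&=\limsup_{(x,r)\to(x^*,0)}K_C(x,r),\\
M_{\rm SAKKT}&=\limsup_{x\to x^*}N_{\Omega(x,0)}(x).
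\end{aligned}$$

For each of the four conditions X, the point $x^*$ is called *X-regular* if $M_{\rm X}\subset L^\circ$.

### 4.2 The main theorem

**Theorem 4.1.** *Let $h$ and $g$ be $C^1$, let $x^*$ be feasible, and let X be AGP (with any $\gamma\in[-\infty,0)$), LAGP, CAKKT or SAKKT. For every $C^1$ function $f$,*

$$\text{X holds at }x^*\iff-\nabla f(x^*)\in M_{\rm X}. \tag{4.1}$$

*Consequently, $x^*$ is X-regular if and only if X implies KKT at $x^*$ for every $C^1$ objective. That is, X-regularity is the weakest strict constraint qualification for X.*

*Proof.* Put $v=-\nabla f(x^*)$. Whenever $x^k\to x^*$, we have $v^k:=-\nabla f(x^k)\to v$, and (2.1) says that $G(x^k,\lambda^k,\mu^k)\to v$.

*LAGP.* Here (4.1) is the equivalence (i) ⇔ (ii) of Lemma 3.1 for $x^k\in\Omega_L$ and $C_k=\Omega_{NL}(x^k)\cap\Omega_L$.

*AGP.* The same equivalence with $C_k=\Omega(x^k,\gamma)$ gives (4.1), but with $\Omega(x,\gamma)$ in place of $\Omega(x,-\infty)$ in the outer limit. This makes no difference. The inequalities missing from $\Omega(x,\gamma)$ have $g_j(x)\le\gamma<0$, so they hold strictly at $z=x+\varepsilon$ for all $(x,\varepsilon)$ near $(x^*,0)$. The two polyhedra therefore have the same normal cone at $x+\varepsilon$.

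*SAKKT.* By (F2), the vectors $G(x,\lambda,\mu)$ with $\mu_j=0$ whenever $g_j(x)<0$ are exactly the elements of $N_{\Omega(x,0)}(x)$. This gives (4.1).

*CAKKT.* If $c(x^k,\lambda^k,\mu^k)\to0$, then $\mu_j^k\to0$ for $j\notin J$. Replacing these multipliers by zero preserves the limits of $G$ and $c$. So CAKKT says that $v$ is a limit of elements of $K_C(x^k,r^k)$ with $x^k\to x^*$ and $r^k\to0$, which is (4.1).

Finally, KKT means $v\in L^\circ$, and $v$ ranges over all of $\mathbb{R}^n$ as $f$ ranges over the linear functions. By (4.1), X implies KKT for all $f$ if and only if $M_{\rm X}\subset L^\circ$. □

The proof of the main theorem is complete. The next two sections recover the accompanying results of [5].

## 5 Relations between the strict constraint qualifications

An affine constraint that is satisfied at $x$ coincides with its linearization in $\Omega(x,-\infty)$. Hence

$$\Omega_{NL}(x)\cap\Omega_L=\Omega(x,-\infty)\qquad\text{for all }x\in\Omega_L. \tag{5.1}$$

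The next theorem is the counterpart of known implications between the sequential conditions [3, 6, 10].

**Theorem 5.1.** *We have*

$$M_{\rm LAGP}\cup M_{\rm SAKKT}\cup M_{\rm CAKKT}\subset M_{\rm AGP}\subset M_{\rm AKKT}.$$

*Thus CCP implies AGP-regularity, which implies each of the other three regularity properties.*

*Proof.* The inclusion for LAGP follows from (5.1). The one for SAKKT follows from $x\in\Omega(x,-\infty)\subset\Omega(x,0)$, with $\varepsilon=0$.

For CAKKT, let $\omega^k=G(x^k,\lambda^k,\mu^k)\to v$, with $x^k\to x^*$ and $c(x^k,\lambda^k,\mu^k)\to0$. If $x^k+d^k\in C_k:=\Omega(x^k,-\infty)$, then

$$\langle\omega^k,d^k\rangle\le\sum_j\mu_j^k|g_j(x^k)|\to0.$$

So (iii) of Lemma 3.1 holds, and (ii) gives $v\in M_{\rm AGP}$.

For the last inclusion, let $(x,\varepsilon)$ be near $(x^*,0)$. The inequalities of $\Omega(x,-\infty)$ with $j\notin J$ are strict at $x+\varepsilon$, so (F2) gives $N_{\Omega(x,-\infty)}(x+\varepsilon)\subset K(x)$. □

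In the examples below, $x^*=0$ and $t\downarrow0$. In each two-dimensional example, $L^\circ=\mathbb{R}\times\{0\}$. Note that $M_{\rm LAGP}=M_{\rm AGP}$ when no constraint is affine.

**Example 5.1.** (AGP-regularity without CCP.) Let $g_1=-x_1$ and $g_2=x_1e^{x_2}$. At $(t,0)$ we have $(\nabla g_1+\nabla g_2)/t=(0,1)$, so CCP fails. For every $x$, substitution shows that both vectors $d=(-x_1^+,\pm1)$ satisfy $x+d\in\Omega(x,-\infty)$. By (ii) ⇒ (iii) of Lemma 3.1, every $v\in M_{\rm AGP}$ has $\pm v_2\le0$, so $v\in L^\circ$.

**Example 5.2.** (SAKKT-regularity alone.) Let $n=1$ and $g=-x^2$, so that $L^\circ=\{0\}$. Since $\Omega(x,0)=\mathbb{R}$ for all $x$, SAKKT-regularity holds. At $x=t$, the multiplier $\mu=1/(2t)$ gives $G=-1$ and $c=t/2$. Hence $-1\in M_{\rm CAKKT}\subset M_{\rm AGP}=M_{\rm LAGP}$.

**Example 5.3.** (CAKKT-regularity alone.) Let $h=x_1+x_1^3$ and $g=x_1e^{x_2}$. The second coordinate of $G$ is $\mu g(x)$, whose absolute value is at most $c$. So CAKKT-regularity holds. At $(t,0)$ we have $g>0$, and the multipliers $\mu=1/t$, $\lambda=-\mu/(1+3t^2)$ give $G=(0,1)$. Hence $(0,1)\in M_{\rm SAKKT}\subset M_{\rm AGP}=M_{\rm LAGP}$.

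**Example 5.4.** (LAGP-regularity alone.) Let $h=x_1$ and $g=x_1x_2$. On $\Omega_L=\{x_1=0\}$, both gradients lie in the subspace $L^\circ$. So LAGP-regularity holds by (F2). At $(t,0)$ we have $g=0$, and the multipliers $\lambda=0$, $\mu=1/t$ give $G=(0,1)$ and $c=0$. Hence $(0,1)\in M_{\rm SAKKT}\cap M_{\rm CAKKT}$.

All the implications of Theorem 5.1 are therefore strict, and LAGP-, CAKKT- and SAKKT-regularity are pairwise independent. In particular, Example 5.2 refutes item 4 of Theorem 5.1 in the 2015 preprint of [5], which states that SAKKT-regularity implies CAKKT-regularity. The main theorem does not depend on that item.

## 6 Relations with classical constraint qualifications

### 6.1 Abadie's constraint qualification

The tangent cone $T$ consists of the limits of $(z^k-x^*)/t_k$ with $z^k\in\Omega$ and $t_k\downarrow0$. A first-order expansion of the constraints gives $T\subset L$. Abadie's constraint qualification is the equality $T=L$.

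**Lemma 6.1.** *If $d\notin T$, then each of $M_{\rm SAKKT}$, $M_{\rm CAKKT}$ and $M_{\rm LAGP}$ contains a vector $\omega$ with $\langle\omega,d\rangle>0$.*

*Proof.* We may assume that $x^*=0$ and $\|d\|=1$. There are $\alpha\in(0,1)$ and $\rho>0$ such that

$$\langle d,x\rangle<\alpha\|x\|\qquad\text{for all }x\in\Omega\text{ with }0<\|x\|\le\rho. \tag{6.1}$$

Otherwise, some nonzero feasible points $z^k\to0$ would satisfy $\langle d,z^k/\|z^k\|\rangle\to1$. This would give $z^k/\|z^k\|\to d$, and so $d\in T$.

Let $S$ be either $\mathbb{R}^n$ or $\Omega_L$, and put $q(x)=\frac12\left(\|h(x)\|^2+\|g(x)^+\|^2\right)$. Let $x^k$ minimize the $C^1$ function

$$\alpha\sqrt{\|x\|^2+k^{-2}}-\langle d,x\rangle+kq(x)$$

over the compact set $\{x\in S:\|x\|\le\rho\}$. Comparison with $x=0$ gives

$$\alpha\|x^k\|-\langle d,x^k\rangle+kq(x^k)\le\alpha/k. \tag{6.2}$$

Thus $q(x^k)\to0$, and every cluster point $\bar x$ of $\{x^k\}$ is feasible with $\alpha\|\bar x\|\le\langle d,\bar x\rangle$. By (6.1), $\bar x=0$. Hence $x^k\to0$, and then (6.2) gives $kq(x^k)\to0$.

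Put $\lambda^k=kh(x^k)$ and $\mu^k=kg(x^k)^+$. For large $k$ we have $\|x^k\|<\rho$, so (F1) yields

$$\omega^k:=d-\frac{\alpha x^k}{\sqrt{\|x^k\|^2+k^{-2}}}\ \in\ G(x^k,\lambda^k,\mu^k)+N_S(x^k). \tag{6.3}$$

Since $\|\omega^k-d\|\le\alpha$, a subsequence of $\{\omega^k\}$ converges to some $\omega$ with $\langle\omega,d\rangle\ge1-\alpha>0$. Also, $\mu_j^k=0$ whenever $g_j(x^k)<0$, so $G(x^k,\lambda^k,\mu^k)\in N_{\Omega(x^k,0)}(x^k)$.

If $S=\mathbb{R}^n$, then $\omega^k=G(x^k,\lambda^k,\mu^k)$, and so $\omega\in M_{\rm SAKKT}$. Moreover, $c(x^k,\lambda^k,\mu^k)=2kq(x^k)\to0$, and $\mu_j^k=0$ for $j\notin J$ and large $k$. Hence also $\omega\in M_{\rm CAKKT}$.

If $S=\Omega_L$, then by (5.1) the set $\Omega_{NL}(x^k)\cap\Omega_L$ contains $x^k$ and lies in both $\Omega(x^k,0)$ and $S$. Both summands in (6.3) are therefore normal to it at $x^k$. Taking $\varepsilon^k=0$ gives $\omega\in M_{\rm LAGP}$. □

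**Theorem 6.2.** *Each of AGP-, LAGP-, CAKKT- and SAKKT-regularity at $x^*$ implies Abadie's constraint qualification at $x^*$.*

*Proof.* By Theorem 5.1, it suffices to treat the last three. If $d\in L\setminus T$, Lemma 6.1 gives $\omega\in M_{\rm X}$ with $\langle\omega,d\rangle>0$. This contradicts $M_{\rm X}\subset L^\circ$. □

### 6.2 Pseudonormality and quasinormality

Consider the nonzero multipliers $(\lambda,\mu)$ with $G(x^*,\lambda,\mu)=0$ and $\mu_j=0$ for $j\notin J$. *Pseudonormality* [8] holds if none of them admits a sequence $x^k\to x^*$ along which $\langle\lambda,h(x^k)\rangle+\langle\mu,g(x^k)\rangle>0$. *Quasinormality* [11] holds if none of them admits a sequence $x^k\to x^*$ along which every term $\lambda_ih_i(x^k)$ or $\mu_jg_j(x^k)$ with nonzero multiplier is positive. The first property implies the second.

**Example 6.1.** (Abadie's condition and pseudonormality, without any of the four regularity properties.) Let $h=x_1$ and $g=x_1-x_2^2$. Then $\Omega=T=L=\{0\}\times\mathbb{R}$. If $G(0,\lambda,\mu)=0$, then $\lambda=-\mu$ and $\lambda h+\mu g=-\mu x_2^2\le0$, so pseudonormality holds.

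At $(t^2,t)$ we have $g=0$, and $\mu=-\lambda=1/t$ gives $G=(0,-2)$ and $c=t$. So SAKKT- and CAKKT-regularity fail. At $x=(0,t)\in\Omega_L$ we have $\Omega(x,-\infty)=\{0\}\times[t/2,\infty)$, and $(0,-1)$ is normal to this set at $(0,t/2)$. So LAGP- and AGP-regularity fail.

**Example 6.2.** (All four regularity properties, without quasinormality.) Let $n=1$, $h=x$ and $g=x^3$. All four properties hold because $L^\circ=\mathbb{R}$. The choice $\lambda=0$, $\mu=1$, $x^k=1/k$ violates quasinormality.

Each of the four properties is thus strictly stronger than Abadie's condition, and independent of both pseudonormality and quasinormality.

## 7 Final remarks

By (4.1), each of the four sequential conditions depends on the objective only through $\nabla f(x^*)$. Theorem 4.1 therefore remains true for any class of $C^1$ objectives that contains the linear functions.

Lemma 3.1 does not use that the sets $C_k$ are polyhedra. It applies unchanged to any stopping test that projects a gradient step onto a closed convex set containing the current iterate, provided that the set is determined by the iterate and the constraints. For such a test, the weakest strict constraint qualification is again the inclusion in $L^\circ$ of the corresponding outer limit of normal cones.

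## References

[1] Abadie, J. On the Kuhn-Tucker theorem. In *Nonlinear Programming*, North-Holland, Amsterdam, pp. 19–36, 1967.

[2] Andreani, R., W. Gómez, G. Haeser, L. M. Mito, A. Ramos. On optimality conditions for nonlinear conic programming, *Mathematics of Operations Research*, doi:10.1287/moor.2021.1203.

[3] Andreani, R., G. Haeser, J. M. Martínez. On sequential optimality conditions for smooth constrained optimization, *Optimization* 60, pp. 627–641, 2011.

[4] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, pp. 96–110, 2016.

[5] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization, preprint, November 12, 2015. Journal version: *Mathematics of Operations Research* 43, pp. 693–717, 2018.

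[6] Andreani, R., J. M. Martínez, B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM Journal on Optimization* 20, pp. 3533–3554, 2010.

[7] Bertsekas, D. P. *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont, 1999.

[8] Bertsekas, D. P., A. Ozdaglar. Pseudonormality and a Lagrange multiplier theory for constrained optimization, *Journal of Optimization Theory and Applications* 114, pp. 287–343, 2002.

[9] Börgens, E., C. Kanzow, P. Mehlitz, G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, arXiv:1912.06531.

[10] Haeser, G., M. L. Schuverdt. On approximate KKT condition and its extension to continuous variational inequalities, *Journal of Optimization Theory and Applications* 149, pp. 528–539, 2011.

[11] Hestenes, M. R. *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

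[12] Martínez, J. M., B. F. Svaiter. A practical optimality condition without constraint qualifications for nonlinear programming, *Journal of Optimization Theory and Applications* 118, pp. 117–133, 2003.

[13] McShane, E. J. The Lagrange multiplier rule, *American Mathematical Monthly* 80, pp. 922–925, 1973.

[14] Mehlitz, P. Asymptotic stationarity and regularity for nonsmooth optimization problems, arXiv:2006.09734.

[15] Mordukhovich, B. S. *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[16] Rockafellar, R. T., R. J-B. Wets. *Variational Analysis*, Springer, Berlin, 1998.
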